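# Synthesis of Uniformly Robust Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust LTL and robust CTL\* are meant to ensure that small violations of an assumption cause only small violations of a guarantee. Their five truth values, however, treat all finite, nonzero numbers of violations alike, so a single mistake of the environment may cause arbitrarily many mistakes of the system. We keep the numbers. A system is *uniformly robust* if there is a function $f$ such that, on every execution, $k$ violations of the assumption lead to at most $f(k)$ violations of the guarantee. The designer does not supply $f$, and the system is not told $k$. For specifications consisting of a CTL\* formula and finitely many top-level requirements of this kind, we show that synthesis over arbitrary strategies is 2EXPTIME-complete, as it is for CTL\*. Whenever some $f$ is achievable, a polynomial one is achieved by a finite controller with integer registers. In general, neither finite-state controllers nor linear functions suffice, and prescribing $f(k)=k$ makes the problem undecidable. The main ingredient is an exponential-time algorithm for games in which one strategy must bound one distance Büchi automaton by a function of another. We also solve these games for regular cost functions compared on finite prefixes.

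## 1 Introduction

A reactive specification usually promises a guarantee $\psi$ under an assumption $\varphi$. Since real environments break their assumptions, one wants systems that degrade gracefully: the less $\varphi$ is violated, the less $\psi$ should be.

Early formalizations compare errors by means of cost models supplied by the designer [4, 5]. Tabuada and Neider [2] removed this burden with robust LTL, and Nayak, Neider, Roy, and Zimmermann [1] carried their idea to branching time with the logics rCTL and rCTL\*. These logics derive their truth values from counting how often $p$ fails in $\Box p$. They then record only whether the count is zero, finite, or infinite, a limitation discussed in [3]. As a result, an implication can have the best truth value although one violation of its assumption causes arbitrarily many violations of its guarantee (Example 2).

In this work, we show that the counts can be kept without increasing the complexity of synthesis. Consider the office robot of [1], whose assumption $\Box\neg H$ says that no human enters its dock, and whose guarantee $\Box\exists\bigcirc R$ says that it can always return there in one step. We ask for a controller and a function $f$, the *modulus*, such that on every execution

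- if humans never enter the dock, then the guarantee never fails; and
- if they are there during $k$ steps, then it fails during at most $f(k)$ steps.

This is a discrete form of input-to-state stability. It needs no quantitative input from the designer, because $f$ is quantified existentially.

The difficulty lies in the order of the quantifiers: there must be *one* strategy such that *for all* $k$ *there is* a bound. In the domination games from the theory of regular cost functions [7, 8], the strategy may depend on $k$. A deployed controller does not know how badly its environment will behave. It may have to store and compare unbounded counts, so finite-state strategies do not suffice.

We first define uniform robustness and compare it with the five-valued semantics (Section 3). Our main technical contribution is an algorithm for *uniform domination games*, in which the assumption and the guarantee are measured by arbitrary nondeterministic distance Büchi automata (Section 4). To our knowledge, these games were not known to be decidable. From this we derive that uniformly robust synthesis is 2EXPTIME-complete and that polynomial moduli suffice (Section 5). Table 1 gives an overview. Throughout, robustness requirements are conjoined at the top level of a specification, and state subformulas inside them have their Boolean meaning.

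**Table 1.** Our results (in bold) and the known ones.

| Specification | Synthesis | Controllers |
|---|---|---|
| CTL\* [17] | 2EXPTIME-complete | finite-state |
| rCTL\* [1] | 2EXPTIME-complete | finite-state |
| **Uniform robustness, some modulus** | **2EXPTIME-complete** | **finite control with registers** |
| **Uniform robustness, modulus $f(k)=k$** | **undecidable** | |

## 2 Notation and Review of Robust CTL\*

We assume familiarity with CTL\*, Büchi automata, and parity games [16]. The size of a formula is its number of distinct subformulas.

The atomic propositions are partitioned into inputs $\mathcal I$ and outputs $\mathcal O$. A *strategy* is a map $\sigma\colon(2^{\mathcal I})^+\to2^{\mathcal O}$. It induces a tree-shaped Kripke structure $M_\sigma$ with states $(2^{\mathcal I})^+$ and initial states $2^{\mathcal I}$. The successors of a state $w$ are the words $w\lambda$ with $\lambda\in 2^{\mathcal I}$, and a state is labeled by its last letter together with its image under $\sigma$.

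The logic rCTL\* assigns to a path $\pi$ and a path formula $\varphi$ a value $V(\pi,\varphi)$ in the chain $0000<0001<0011<0111<1111$. We dot only the always operator $\boxdot$ and the weak until $\dot{\mathsf W}$. We need two facts from [1].

First, an implication-free formula has value $1111$ if and only if it holds classically, and double negation sends all other values to $0000$. So every CTL\* path formula $\chi$ yields an rCTL\* formula $[\chi]$, whose value is $1111$ if $\chi$ holds and $0000$ otherwise.

Second, for the formulas of Subsection 3.1, we have $V(\pi,\varphi)\ge0111$ if and only if $\pi\models t(\varphi)$, where
$$t([\chi])=\chi,\qquad t(\boxdot\varphi)=\Diamond\Box\, t(\varphi),\qquad t(\varphi\,\dot{\mathsf W}\,\psi)=\Diamond\Box\, t(\varphi)\vee\Diamond\, t(\psi),$$
and $t$ commutes with the other operators.

A *modulus* is a nondecreasing function $f\colon\mathbb N\to\mathbb N$, extended by $f(\infty)=\infty$.

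## 3 Uniform Robustness

In this section, we measure a violation by the number of time steps that have to be excused.

### 3.1 Syntax

*Counting formulas* are given by the grammar
$$\varphi::=[\chi]\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\bigcirc\varphi\mid\Diamond\varphi\mid\varphi\,\mathsf U\,\varphi\mid\boxdot\varphi\mid\varphi\,\dot{\mathsf W}\,\varphi,$$
where $\chi$ is any CTL\* path formula. A *requirement* is a pair $\varphi\rightsquigarrow\psi$ of counting formulas. A *specification* consists of a CTL\* state formula $\Theta$ and finitely many requirements. By the linear translation of [1], $\Theta$ may equally be an rCTL\* formula with a threshold.

### 3.2 Semantics

Let $\mathsf{ex}$ be a fresh proposition. We obtain $\varphi^{\mathsf{ex}}$ from $\varphi$ by erasing the brackets and recursively replacing $\boxdot\psi$ by $\Box(\mathsf{ex}\vee\psi)$ and $\psi\,\dot{\mathsf W}\,\psi'$ by $(\mathsf{ex}\vee\psi)\,\mathsf W\,\psi'$. The *violation count* $\|\varphi\|(\pi)$ is the least size of a finite set $E\subseteq\mathbb N$ such that $\pi$ satisfies $\varphi^{\mathsf{ex}}$ when $\mathsf{ex}$ holds exactly at the positions in $E$. It is $\infty$ if there is no such set. We abbreviate $\boxdot[\neg\chi]$ by $\#\chi$, since its violation count is the number of positions at which $\chi$ holds.

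A strategy $\sigma$ *realizes* a specification *with modulus* $f$ if all initial states of $M_\sigma$ satisfy $\Theta$ and
$$\|\psi\|(\pi)\le f\big(\|\varphi\|(\pi)\big)$$
holds for every requirement $\varphi\rightsquigarrow\psi$ and every path $\pi$ from an initial state. The *uniformly robust synthesis problem* asks whether some strategy realizes a given specification with some modulus.

**Example 1.** The robot is specified by the requirement $\boxdot[\neg H]\rightsquigarrow\boxdot[\exists\bigcirc R]$ together with $\Theta=\forall(\Box\neg H\Rightarrow\Box\exists\bigcirc R)$. One can also express a quantitative form of *quality*, the dual of robustness discussed in [1, 2]. The requirement $\#\Psi\rightsquigarrow\#\Phi$ says that more than $f(k)$ occurrences of $\Phi$ force more than $k$ occurrences of $\Psi$.

### 3.3 Expressiveness

Violation counts refine the two highest truth values.

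**Lemma 1.** *Let $\varphi$ be a counting formula. Then $\|\varphi\|(\pi)=0$ if and only if $V(\pi,\varphi)=1111$. If $\|\varphi\|(\pi)<\infty$, then $V(\pi,\varphi)\ge0111$, and the converse holds if $\dot{\mathsf W}$ does not occur in $\varphi$.*

*Proof.* For $E=\emptyset$, the formula $\varphi^{\mathsf{ex}}$ is the classical reading of $\varphi$. For finite $E$, a structural induction shows that $\psi^{\mathsf{ex}}$ implies $t(\psi)$ at every position, for every subformula $\psi$.

For the converse, consider the subformulas $\boxdot\psi$ with $\pi\models\Diamond\Box\, t(\psi)$. Let $E$ be the finite set of positions at which one of these formulas $t(\psi)$ fails. For this $E$, a structural induction shows that $t(\psi)$ implies $\psi^{\mathsf{ex}}$ at every position, for every subformula $\psi$. ∎

Nevertheless, the five-valued implication does not provide a modulus.

**Example 2.** Take inputs $p,b$, an output $q$, and
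$$\varphi=\boxdot[p]\wedge[\Box\Diamond b],\qquad \psi=\boxdot[q]\wedge[\Box(\neg p\Rightarrow(\neg q\,\mathsf W\, b))].$$
After a fault, the service $q$ has to be suspended until the next restart signal $b$. Consider the strategy that suspends it only then. If $b$ holds infinitely often, then so does $q$; moreover, $\Diamond\Box p$ implies $\Diamond\Box q$, and $\Box p$ implies $\Box q$. Otherwise, $\varphi$ has value $0000$. Hence $\forall(\varphi\Rightarrow\psi)$ has value $1111$. But one fault followed by a late restart forces arbitrarily many violations, so no strategy realizes $\varphi\rightsquigarrow\psi$.

Uniform robustness also calls for more powerful controllers than rCTL\* does.

**Theorem 2.** *Some specification is realizable with a quadratic modulus, but neither with a linear modulus nor by a finite-state strategy.*

*Proof.* Take an input $a$ and outputs $b,c$. Let $\Theta$ say that at most one of them holds at a time, and let $\chi=a\,\mathsf U\,\Box\neg a$. The requirements are
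$$[\chi]\wedge\#c\rightsquigarrow\#a,\qquad [\chi]\wedge\Diamond\big([c]\wedge\bigcirc([\neg b]\,\dot{\mathsf W}\,[\neg b])\big)\rightsquigarrow\#a,\qquad [\chi]\wedge\#a\rightsquigarrow\#(b\vee c).$$
They only constrain the inputs $a^n\emptyset^\omega$. On these, the count of the second assumption is the least length of a maximal block of $b$'s following a $c$. Answering $a^n$ by $(cb^n)^n$ achieves the modulus $k^2+k$.

Conversely, suppose that $f$ is achieved, and let $m$ be least with $f(m)\ge n$. On input $a^n\emptyset^\omega$ there are at least $m$ letters $c$, each followed by at least $m$ letters $b$. Thus $m^2\le f(n)$, which fails for linear $f$ and large $n$. Moreover, the number of $c$'s is finite and tends to infinity with $n$. A strategy with $N$ states that reads $\emptyset^\omega$ produces at most $N$ or infinitely many $c$'s. ∎

Finally, it is essential that the modulus is left open.

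**Theorem 3.** *Realizability with the modulus $f(k)=k$ is undecidable.*

*Proof.* Take a deterministic two-counter machine. The outputs encode one transition per step, and $\Theta$ says that they follow the control graph from the initial location and never halt. Let $\mathit{inc}_j$, $\mathit{dec}_j$, and $\mathit{zero}_j$ describe the transitions that increment counter $j$, decrement it, and find it to be zero.

There is one input $s$. Let $\chi$ say that $s$ holds exactly once, let $\chi_j=\chi\wedge\Diamond(\mathit{zero}_j\wedge\bigcirc s)$, and let $N(x)=\#(x\wedge\bigcirc\Diamond s)$. For $j=1,2$, we require
$$[\chi]\wedge N(\mathit{inc}_j)\rightsquigarrow N(\mathit{dec}_j),\qquad [\chi_j]\wedge N(\mathit{dec}_j)\rightsquigarrow N(\mathit{inc}_j).$$
Consider the output on input $\emptyset^\omega$. Since $s$ may arrive at any time, the requirements say that no prefix has more decrements of counter $j$ than increments, with equality if the prefix ends in $\mathit{zero}_j$. So the specification is realizable with the identity if and only if the machine does not halt. ∎

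## 4 Uniform Domination Games

We now study the problem at the level of automata. A *distance automaton* $\mathcal A$ is a nondeterministic Büchi automaton whose transitions have weight $0$ or $1$. The cost of a run is the sum of its weights. The value $\mathcal A(w)\in\mathbb N\cup\{\infty\}$ is the least cost of an accepting run on $w$, and is $\infty$ if there is none.

An *arena* over a finite alphabet $\Sigma$ has finitely many vertices, one of them initial. Each vertex has a priority and a nonempty set of *moves*, and a move is a nonempty set of pairs of a letter and a vertex. In each round, Eve picks a move of the current vertex and Adam picks a pair from it. The letters form the *trace* of the play.

A *uniform domination game* consists of an arena and pairs $(\mathcal A_i,\mathcal B_i)$ of distance automata. A strategy of Eve *wins with modulus* $f$ if every play consistent with it satisfies the parity condition and its trace $w$ satisfies $\mathcal B_i(w)\le f(\mathcal A_i(w))$ for all $i$.

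**Theorem 4.** *Consider a uniform domination game whose arena has size $m$ and $\kappa$ priorities, and whose automata have $n$ states in total. One can decide in time $(2m)^{(n+\kappa)^{O(1)}}$ whether Eve wins with some modulus. If she does, one can compute in the same time a constant $C$ and a strategy that wins with modulus $C(k+2)^{2n+2}$. The strategy has finite control and $O(n)$ integer registers, which it increments, copies, and compares.*

The proof occupies Subsections 4.1 to 4.3. Let $P$ be the disjoint union of the state sets of the $\mathcal A_i$, and $Q$ that of the $\mathcal B_i$. We may assume that there is at least one pair and that every automaton has an initial state. Put $d=2n+1$.

### 4.1 The Order Game

We forget all costs and remember only their order. Adam reports the costs of the assumptions by placing marks on a line. Eve maintains runs of the guarantees, and she may put off paying for their transitions.

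A *position* of the *order game* consists of

- a vertex of the arena;
- the sets $P'\subseteq P$ and $Q'\subseteq Q$ of states reachable on the trace so far;
- a finite linearly ordered set of *marks* with least element $\bot$;
- a mark $\alpha(p)$ for each $p\in P'$, and two marks $\ell(q)<u(q)$ for each $q\in Q'$.

Every mark other than $\bot$ is a value of $\alpha$, $\ell$, or $u$, so there are at most $d$ marks. Intuitively, $\ell(q)$ is what Eve has paid for reaching $q$, and $u(q)$ is where her next payment would take her. Initially there are two marks, $\alpha$ and $\ell$ are constantly $\bot$, and $u$ is constantly the other mark. A round proceeds as follows, with primes denoting the new maps.

1. The players play one round in the arena. This yields a letter, and thus the new reachable states.
2. For each new reachable $q\in Q$, Eve picks a transition on this letter from some $q'\in Q'$ to $q$. If its weight is $1$, she either *pays* or *defers* it.
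3. For each new reachable $p\in P$, Adam picks a transition on this letter from some $p'\in P'$ to $p$. He also picks a mark $\alpha'(p)\ge\alpha(p')$, where the inequality must be strict if the weight is $1$.
4. If the transition from $q'$ to $q$ was paid, then $\ell'(q)=u(q')$ and Adam picks a mark $u'(q)>u(q')$. Otherwise, $\ell'(q)=\ell(q')$ and $u'(q)=u(q')$.
5. Marks other than $\bot$ that are no longer used are deleted.

Whenever Adam picks a mark, he may take an existing one or insert a new one into the order. So all old and new marks of a round are linearly ordered. New marks get currently unused names from a fixed pool of $2d$ names, which makes the game finite. A name that is reused later denotes a different mark.

To state the winning condition, fix a play and index its positions by time.

A *chain* is a sequence $(x_t)_{t\ge t_0}$, with $x_t$ a mark at time $t$, that is either *ascending* ($x_t\le x_{t+1}$ for all $t$) or *descending* ($x_t\ge x_{t+1}$ for all $t$). It is *proper* if infinitely many of these inequalities are strict. A mark $z$ is *permanent* if it is never deleted, and a chain is *below* $z$ if $x_t<z$ for almost all $t$. A permanent mark is *tame* if no proper chain is below it. The play is *tame* if all permanent marks are tame and there is no proper descending chain. In particular, a play whose marks are natural numbers is tame.

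A *thread* is a run formed by transitions picked by Eve. A permanent mark $z$ is *overdue* if some infinite thread $(q_t)$ has $u_t(q_t)=z$ for almost all $t$ and contains infinitely many deferred transitions.

A *tail* of an automaton is an accepting run of cost $0$ on a suffix of the trace, starting in a state that is reachable at that time. The play is *matched* if it satisfies the parity condition and the following holds for every $i$ and every permanent mark $z$: if some tail $(p_t)$ of $\mathcal A_i$ has $\alpha_t(p_t)=z$ for almost all $t$, then some tail $(q_t)$ of $\mathcal B_i$ has $\ell_t(q_t)\le z$ for almost all $t$.

Adam wins a play if

- **(W1)** some permanent mark is both tame and overdue, or
- **(W2)** the play is tame and not matched.

Otherwise, Eve wins. Thus she may defer forever at a mark only if Adam's reports *below that mark* are impossible for natural numbers. This prevents her from letting small costs depend on large ones.

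**Lemma 5.** *One of the players has a finite-memory winning strategy in the order game. The winner and such a strategy can be computed in time $(2m)^{(n+\kappa)^{O(1)}}$.*

*Proof.* A name eventually denotes a permanent mark if and only if it occurs in almost all positions. Hence the winning condition is a Boolean combination of the parity condition, the existence of a proper descending chain, and the following conditions for each name $z$ and index $i$:

- $z$ occurs in almost all positions;
- there is a proper chain below $z$;
- some thread shows that $z$ is overdue;
- some tail of $\mathcal A_i$ eventually stays on $z$;
- some tail of $\mathcal B_i$ eventually has $\ell\le z$.

Each of these $O(n^2)$ conditions is recognized by a Büchi automaton with $O(n)$ states, which guesses the chain, thread, or tail. Determinize each into a parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities [21]. In the product with the order game, the winner depends only on which of polynomially many priorities occur infinitely often. A latest appearance record turns this into a parity game of size $m^{O(1)}2^{(n+\kappa)^{O(1)}}$ with $(n+\kappa)^{O(1)}$ priorities. Positional determinacy and the standard algorithms [16] give the claim. ∎

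The *graph* of a finite-memory strategy has as nodes the reachable pairs of a position and a memory state, and as edges the rounds consistent with the strategy.

### 4.2 If Eve Wins the Order Game

**Lemma 6.** *If Eve has a winning strategy in the order game whose graph has $N$ nodes, then she wins the uniform domination game with modulus $f(k)=2Nn(k+2)^{d+1}$.*

*Proof.* Eve simulates the order game and makes Adam's additional choices herself, using natural numbers as marks, with $\bot=0$. She lets $\alpha(p)$ be the least cost of a run to $p$, picks the last transition of such a run, and keeps $u(q)=\ell(q)+1$. These choices are legal and need $O(n)$ registers. Note that $\ell(q)$ is the number of paid transitions on the thread leading to $q$.

We claim that a thread defers at most $Nn(j+1)^d$ transitions while its $u$-value is $j$. At the start of each round with such a deferral, record the node of the strategy graph, the state of the thread, and the set of current marks that are at most $j$. There are at most $Nn(j+1)^d$ possible records.

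Suppose that two records coincide, and repeat the rounds between them forever. The resulting play of the order game is consistent with Eve's strategy. The mark $z$ that carried the number $j$ is permanent in it, and the repeated thread makes $z$ overdue. The marks up to $z$ carry the same numbers at both ends of the repeated segment. So throughout the new play they can be labeled by numbers in $\{0,\dots,j\}$ in an order-preserving way, and $z$ is tame. Then Adam wins by (W1), a contradiction. This proves the claim.

Consequently, a thread that ends in a state $q$ with $\ell(q)\le k$ costs at most
$$k+(k+1)Nn(k+2)^d\le f(k).$$

Every simulated play is tame and won by Eve, so it is matched. In particular, it satisfies the parity condition. Let $w$ be its trace, suppose that $\mathcal A_i(w)=k<\infty$, and let $(p_t)$ be an accepting run of cost $k$. Each of its prefixes is a cheapest run to its last state. Hence $\alpha_t(p_t)=k$ for almost all $t$, the mark $k$ is permanent, and the run ends in a tail. As the play is matched, some tail of $\mathcal B_i$ starts in a state $q$ with $\ell(q)\le k$. Prefixing it with the thread leading to $q$ shows that $\mathcal B_i(w)\le f(k)$. ∎

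### 4.3 If Adam Wins the Order Game

Now let $\mathcal S$ be the graph of a finite-memory winning strategy of Adam, and fix an arbitrary modulus $f$. We show that Eve does not win with modulus $f$.

Adam will simulate the order game, so he has to decide when the simulated Eve pays. A payment that takes her to a mark $x$ should be made only once her true cost exceeds $f(k)$, for every assumption cost $k$ that may *later* appear below $x$. But these later costs depend on how long payments at lower marks are deferred, including marks that do not exist yet. We resolve this circularity by a fixed point and then prove that the fixed point is finite.

We use the following property of $\mathcal S$.

> **(★)** If an infinite path of $\mathcal S$ has a proper chain $(x_t)$ that is descending, or ascending and below a permanent mark, then it has an overdue permanent mark $z$ with $z<x_t$ for almost all $t$.

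Indeed, the path is a suffix of a play that is won by Adam and is not tame. So (W1) provides a tame and overdue mark $z$. A proper chain eventually stays strictly on one side of $z$, and it cannot be below $z$.

**Configurations and views.** A *configuration* $c=(s,a,e)$ consists of a node $s$ of $\mathcal S$ and natural numbers $a(p)$ and $e(q)$ for the states $p\in P$ and $q\in Q$ that are reachable at $s$. Each edge leaving $s$ induces a *step* $c\to c'$ as follows. If Adam picks a transition of weight $\omega$ from $p'$ to $p$, then $a'(p)=a(p')+\omega$. If Eve picks one of weight $\omega$ from $q'$ to $q$, then $e'(q)=0$ if it is paid, and $e'(q)=e(q')+\omega$ otherwise. Thus $a$ tracks the costs of Adam's runs, and $e$ counts the deferrals since the last payment.

For a mark $x$ of $c$, the *view* $c|x$ consists of $s$, $x$, the values $a(p)$ with $\alpha(p)\le x$, and the values $e(q)$ with $u(q)\le x$. Since $\alpha$ and $u$ never decrease along picked transitions, views evolve locally:

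> **(L)** Let $c\to c'$ be a step, $y'$ a mark of $c'$, and $y$ the largest mark of $c$ with $y\le y'$. Then $c'|y'$ is determined by $c|y$, the edge of $\mathcal S$, and $y'$.

**The fixed point.** Let $K$ map views to $\mathbb N\cup\{\infty\}$. A step $c\to c'$ *respects $K$ up to* a mark $x$ of $c$ if every deferred transition whose source $q'$ has $u(q')\le x$ satisfies
$$e(q')<f\big(K(c|u(q'))\big).\tag{1}$$
This depends only on $c|x$ and the edge.

A *descent* from $c|x$ is a sequence of steps $c=c_0\to\dots\to c_j$, with $j\ge0$, together with marks $x\ge x_0\ge\dots\ge x_j$, where $x_t$ is a mark of $c_t$ and the step from $c_t$ respects $K$ up to $x_t$. Its *yield* is the largest $a_j(p)$ with $\alpha_j(p)\le x_j$, or $0$ if there is none. Let $\Gamma(K)(c|x)$ be the supremum of the yields of all descents from $c|x$. By (L), this depends only on the view.

Increasing $K$ admits more descents, so $\Gamma$ is monotone. By the Knaster–Tarski theorem, it has a fixed point, which we call $K$ from now on. The equation $K=\Gamma(K)$ gives:

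- **(K1)** If $y\le x$, then $K(c|y)\le K(c|x)$. If $\alpha(p)\le x$, then $a(p)\le K(c|x)$.
- **(K2)** If $c\to c'$ respects $K$ up to $x$, and $x'\le x$ is a mark of $c'$, then $K(c'|x')\le K(c|x)$.

For (K2), prefix a descent from $c'|x'$ with the given step.

**Lemma 7.** *Let $c_0\to c_1\to\cdots$ be steps that do not delete a mark $z$ of $c_0$ and respect $K$ up to $z$. If $K(c_0|z)<\infty$, then there are only finitely many distinct views $c_t|z$, and $z$ is not overdue.*

*Proof.* Let $B=K(c_0|z)$. By (K1) and (K2), we have $K(c_t|y)\le B$ for all $t$ and all $y\le z$, and all $a$-values in $c_t|z$ are at most $B$. An $e$-value in $c_{t+1}|z$ is $0$, or is copied from $c_t|z$, or results from a deferral and is then at most $f(B)$ by (1). So the $e$-values are bounded as well. Along a thread that makes $z$ overdue, nothing is paid from some point on, so its $e$-values would be unbounded. ∎

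The next lemma is the core of the proof.

**Lemma 8.** *$K$ is finite on every view.*

*Proof.* Call $c|x$ *critical* if $x$ is the least mark of $c$ with $K(c|x)=\infty$.

*Claim.* From every critical view $c|x$ there is a descent with $j\ge1$ and $x=x_0=\dots=x_{j-1}>x_j$ such that $c_j|x_j$ is critical.

We first show that the claim implies the lemma. If $K$ is infinite somewhere, there is a critical view. Concatenating descents given by the claim yields an infinite sequence of steps with a proper descending chain $(x_t)$. The step from $c_t$ respects $K$ up to $x_t$, and $c_t|x_t$ is critical for infinitely many $t$. By (★), some overdue mark $z$ satisfies $z<x_t$ for all large $t$. At a large critical time we have $K(c_t|z)<\infty$, and all later steps respect $K$ up to $z$. This contradicts Lemma 7.

To prove the claim, fix a critical view $c|x$. Call a finite, possibly empty, sequence of steps from $c$ *guarded* if its steps respect $K$ up to $x$ and do not delete $x$. We define two sets of views:

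- $U$ contains the views $c'|y$ where $c'$ ends a guarded sequence and $y<x$;
- $U^+$ contains the views $c''|y'$ where $c'$ ends a guarded sequence, the step $c'\to c''$ respects $K$ up to $x$, and $y'<x$. This last step may delete $x$.

If $K$ is infinite on some view $c''|y'\in U^+$, then the least mark of $c''$ at which $K$ is infinite proves the claim. So assume that $K$ is finite on $U^+$. Then it is finite on $U$ too, as $c|x$ is critical. We derive a contradiction in two steps.

*Step 1: $U$ and $U^+$ are finite.* We turn $U$ into a directed graph. There is an edge from $c'|y$ to $c''|y'$ whenever $c'\to c''$ is the last step of a guarded sequence, $y'<x$, and $y$ is the largest mark of $c'$ with $y\le y'$. By (L), every vertex has finitely many successors. Following a guarded sequence backwards shows that every vertex is reachable from one of the finitely many views $c|y$ with $y<x$.

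Suppose that $U$ is infinite. By König's lemma, there is an infinite path without repeated vertices that starts in some $c|y_0$. Replay the underlying edges of $\mathcal S$ from $c$. By (L), this gives steps $c_0\to c_1\to\cdots$ and marks $y_t$ such that the views $c_t|y_t$ are the vertices of the path. The mark $x$ is permanent, and $(y_t)$ is an ascending chain below it. Moreover, $K(c_t|y_t)$ is finite. The step from $c_t$ respects $K$ up to $y_t$, because this depends only on $c_t|y_t$ and the edge.

If the chain is proper, then (★) gives an overdue mark $z$ with $z<y_t$ for almost all $t$, which contradicts (K1) and Lemma 7. Otherwise, the chain eventually stays on one permanent mark, and by Lemma 7 the views $c_t|y_t$ repeat. This contradicts the choice of the path. Hence $U$ is finite, and by (L) so is $U^+$.

*Step 2: $K(c|x)$ is finite.* Let $B\in\mathbb N$ bound $K$ on $U\cup U^+$, and consider a descent from $c|x$. If $x_t<x$ for some $t$, then the first such view $c_t|x_t$ lies in $U\cup U^+$. The rest is a descent from this view, so the yield is at most $B$.

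Otherwise, the descent is a guarded sequence. By (K1), all states with $\alpha(p)<x$ have $a(p)\le B$ along it. Consider a state with $\alpha(p)=x$ after some step. If its predecessor was strictly below $x$, then $a(p)\le B+1$. If its predecessor was on $x$, then the transition has weight $0$ by rule 3, and the value is unchanged. So the yield is at most the maximum of $B+1$ and the $a$-values of $c$.

Thus $K(c|x)=\Gamma(K)(c|x)$ is finite, although $c|x$ is critical. ∎

We can now turn Adam's strategy against any strategy of Eve.

**Lemma 9.** *No strategy of Eve wins the uniform domination game with modulus $f$.*

*Proof.* Suppose that $\sigma$ does. We construct a path of $\mathcal S$, starting in the initial node with $a$ and $e$ equal to $0$, by making Eve's choices. In the arena she follows $\sigma$. For each reachable $q$ she picks the last transition of a cheapest run to $q$. She defers a transition of weight $1$ with source $q'$ exactly if (1) holds.

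All steps respect $K$ up to every mark. By Lemmas 7 and 8, no mark is overdue. Since Adam wins the play, (W2) holds, and the play is not matched.

Let $g_t(q)$ be the least cost of a run to $q$ at time $t$. This is also the cost of the thread leading to $q$. We claim that
$$\alpha_t(p)<\ell_t(q)\quad\text{implies}\quad g_t(q)>f(a_t(p)).\tag{2}$$
Indeed, the mark $x=\ell_t(q)$ is not $\bot$, so the thread contains a paid transition. Let the last one leave $q'$ at time $t'$. Then $x=u_{t'}(q')$, and $x$ is not deleted between $t'$ and $t$. As (1) failed at time $t'$, (K2) and (K1) yield
$$g_t(q)\ge e_{t'}(q')+1>f(K(c_{t'}|x))\ge f(K(c_t|x))\ge f(a_t(p)).$$

We now show that the play is matched after all. It satisfies the parity condition because $\sigma$ wins. Let $w$ be its trace, and let $(p_t)$ be a tail of $\mathcal A_i$ with $\alpha_t(p_t)=z$ for almost all $t$. The transitions picked by Adam form a run to $p_t$ of cost $a_t(p_t)$, which the tail completes to an accepting run. Hence
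$$\mathcal B_i(w)\le f(\mathcal A_i(w))\le f(a_t(p_t))<\infty$$
for almost all $t$. A cheapest accepting run $(q_t)$ of $\mathcal B_i$ therefore ends in a tail, and $g_t(q_t)\le\mathcal B_i(w)\le f(a_t(p_t))$. By (2), we get $\ell_t(q_t)\le z$ for almost all $t$. So the play is matched, a contradiction. ∎

As $f$ was arbitrary, Lemmas 5, 6, and 9 prove Theorem 4.

### 4.4 Counters with Resets

Some measures, such as the length of the longest burst of violations so far, require resets. A *cost automaton* is a nondeterministic automaton on finite words with counters $1,\dots,h$. A transition may leave them unchanged, reset the counters $1,\dots,j$, or increment counter $j$ and reset the lower ones. The value of a run is the largest counter value on it. The value of a word is the least value of an accepting run, and is $\infty$ if there is none. Up to a change of modulus, these automata define exactly the regular cost functions on finite words [7].

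**Theorem 10.** *Given an arena and pairs $(\mathcal A_i,\mathcal B_i)$ of cost automata, one can decide in exponential time whether there are a strategy of Eve and a modulus $f$ such that every consistent play satisfies the parity condition, and $\mathcal B_i(w)\le f(\mathcal A_i(w))$ holds for all $i$ and all nonempty finite prefixes $w$ of its trace. If so, $f$ can be chosen to be a polynomial.*

We first adapt the scoring function of [9, 10] so that it does not depend on a bound. Let $\beta(k)=(k+2)^{h+1}$.

**Lemma 11.** *While reading a word, one can maintain one run to each reachable state of a cost automaton, each extending a run maintained one step earlier, such that the following holds: if some run to a state has value $k$, then the maintained one has value at most $\beta(k)$.*

*Proof.* A *score* is a pair $(b,s)$ with $b\ge2$ and $0\le s<b^h$, where $s$ is read as $h$ digits in base $b$. Scores are ordered lexicographically, and runs start with score $(2,0)$. Resetting the counters $1,\dots,j$ clears the $j$ lowest digits. Incrementing counter $j$ clears the $j-1$ lowest digits and adds $b^{j-1}$; if the result is $b^h$, the score becomes $(b+1,0)$. These operations are monotone, so runs of least score can be maintained by extension.

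Consider a run of value $k$. Once its base exceeds $k$, each digit is at most the corresponding counter, so no carry occurs. Hence its base stays at most $k+2$, and so does the base of the maintained run. Between two resets of counter $j$, the pair $(b,\lfloor s/b^{j-1}\rfloor)$ never decreases, and it increases with each increment of counter $j$. It takes at most $\beta(k)$ values. ∎

*Proof of Theorem 10.* We extend each round by further choices, which are recorded in the trace. Adam maintains one run to each reachable state of the $\mathcal A_i$, by picking last transitions, and Eve does the same for the $\mathcal B_i$. Each such run carries its counters and a *record*, which is initially $0$ and is inherited along the run. In each round, the opponent of the player who maintains the run may overwrite its record by one of its counters. So a record never exceeds the value of its run. It equals that value if the opponent is *diligent*, that is, copies every new maximum.

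Afterwards, Adam may stop the play by naming a reachable accepting state $p$ of some $\mathcal A_i$. Eve must name a reachable accepting state $q$ of $\mathcal B_i$, and the play moves to a sink that satisfies the parity condition. If she cannot, it moves to a sink that violates it. The only requirement is $\mathit{record}(q)\le f(\mathit{record}(p))$.

The new arena stores only the reachable sets and the choices of the current round, so it has exponential size. Counters and records are registers updated by assignments $\rho:=\rho'$ and $\rho:=\rho'+1$, where one additional register is constantly $0$. Hence each of the two final records is computed by a distance automaton of polynomial size. Its initial states are the registers, each assignment gives a transition from $\rho'$ to $\rho$ of weight $0$ or $1$, and the named record leads to an accepting sink. Theorem 4 therefore applies to the new game.

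If Eve achieves $f$ in the original game, she follows Lemma 11, is diligent, and names the last state of an optimal run. When Adam stops after the prefix $w$, we have
$$\mathit{record}(q)\le\beta(\mathcal B_i(w))\le\beta(f(\mathcal A_i(w)))\le\beta(f(\mathit{record}(p))).$$
Conversely, if she achieves $f$ in the new game, she simulates an Adam who follows Lemma 11, is diligent, and never stops. After any prefix $w$ with $\mathcal A_i(w)<\infty$, he could have stopped with the last state $p$ of an optimal run. For her answer $q$, we have
$$\mathcal B_i(w)\le\mathit{record}(q)\le f(\mathit{record}(p))\le f(\beta(\mathcal A_i(w))).$$
By Theorem 4, this $f$ can be chosen to be a polynomial. ∎

## 5 Uniformly Robust Synthesis

We return to the specifications of Section 3. The size of a specification is the total size of its formulas plus the number of propositions.

**Theorem 12.** *The uniformly robust synthesis problem is 2EXPTIME-complete.*

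*Proof.* The lower bound holds for LTL synthesis [20], which is the case of a trivial $\Theta$ and the single requirement $[\mathtt{true}]\rightsquigarrow[\chi]$.

For the upper bound, consider a specification of size $S$. Replace each maximal state subformula $\Phi$ inside a bracket by a fresh output $o_\Phi$, and conjoin $\forall\Box(o_\Phi\Leftrightarrow\Phi)$ to $\Theta$. Every strategy extends in exactly one way to the new outputs so that these conjuncts hold. So this step preserves realizability with each modulus.

For each counting formula $\varphi$ in a requirement, $\varphi^{\mathsf{ex}}$ is now an LTL formula. It has an equivalent Büchi automaton with $2^{O(S)}$ states [19]. Give weight $1$ to the transitions that read $\mathsf{ex}$ and weight $0$ to the others, and erase $\mathsf{ex}$ from the letters. The result is a distance automaton that computes $\|\varphi\|$.

View a strategy as a $2^{\mathcal O}$-labeled tree with directions $2^{\mathcal I}$ and a fixed dummy label at the root. The strategies that satisfy $\Theta$ are recognized by a nondeterministic parity tree automaton with $2^{2^{O(S)}}$ states and $2^{O(S)}$ priorities [16, 17, 18]. We may assume that it has one initial state and a transition for every state and label.

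We turn this automaton into an arena whose vertices are pairs of a state and a label, with the priority of the state. Eve picks a transition and a label for each child. Adam picks a direction, and the letter of the round is the union of the direction and the label of that child. Strategies of Eve correspond to pairs of a strategy $\sigma$ and a run on it. The run is accepting if and only if all consistent plays satisfy the parity condition, and the traces of these plays are the traces of $M_\sigma$.

Hence the specification is realizable with modulus $f$ if and only if Eve wins the resulting uniform domination game with modulus $f$. This game has $m=2^{2^{O(S)}}$ and $n,\kappa=2^{O(S)}$, so Theorem 4 solves it in doubly exponential time. ∎

Since the reduction preserves strategies and moduli, we also obtain the following.

**Corollary 13.** *If a specification of size $S$ is realizable with some modulus, then it is realizable with a polynomial modulus of degree $2^{O(S)}$, by a finite controller with $2^{O(S)}$ integer registers. The controller and the modulus can be computed in doubly exponential time.*

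By Theorem 2, the registers cannot be dispensed with, and the modulus cannot be made linear.

## 6 Related Works

Bloem et al. [4] synthesize systems with a bounded ratio of system errors to environment errors, where errors are counted by deterministic automata supplied by the designer. Tabuada et al. [5] study input-output stability of transducers with given cost functions. In our setting, the counts come from the formulas and may depend on the entire future of an execution, and Theorem 2 shows that finite memory and linear bounds no longer suffice. The requirement that finitely many failures cause finitely many failures appears in [6] and, as the value $0111$, in [1, 2, 3].

Counting the mistakes of temporal operators goes back at least to the cost LTL of Kuperberg [12], which belongs to Colcombet's theory of regular cost functions [7]. Our inequality is the domination relation of that theory. In its domination games, and in their extension by Colcombet and Göller [8], bounds are announced by the players, so strategies may depend on them. Theorems 4 and 10 ask for one strategy for all bounds.

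Assume-guarantee problems have also been studied for Prompt-LTL, where the costs are waiting times. Kupferman, Piterman, and Vardi [13] treat model checking, and Fijalkow et al. [15] solve a synthesis problem. Jacobs, Tentrup, and Zimmermann [14] use our order of quantifiers for asynchronous systems and observe that infinite memory can be necessary. We make no claim about full Prompt-LTL.

Our proof uses two known ideas. Replacing a bound by a liveness obligation, and recovering it from a finite-memory strategy, is the method of [13] and of Bojańczyk's solution to the limitedness problem [10]. Abstracting natural numbers by their order and excluding infinite chains is used by Exibard, Filiot, and Khalimov [11] for one-sided register games. What is new here is the winning condition (W1), which ranks the obligations of the two players by their place in the order, and the fixed-point argument showing that it is complete.

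## 7 Conclusion

We have strengthened the implication of robust CTL\* so that the number of violations of the guarantee is bounded by a function of the number of violations of the assumption. For conjunctions of such requirements with a CTL\* formula, synthesis remains 2EXPTIME-complete, although controllers may need unbounded memory. Polynomial moduli always suffice.

Our results leave two questions open. The first is whether the infimum of the exponents $\gamma$ for which a modulus in $O(k^\gamma)$ is achievable can be computed. The second is whether synthesis stays decidable when requirements may be nested under temporal operators and share one modulus.
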